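\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\sc Definition}
\newenvironment{remark}{\par\smallskip\noindent{\bf Remark.}}{\par\smallskip}

\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Kmax}{\mathcal{K}_{\max}}
\newcommand{\HH}{H(\mathbf{K}\vert\mathbf{M}^L\mathbf{C}^L)}

\begin{document}

\title{A Short Proof of the Borissov--Lee Bounds on Key Appearance Equivocation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}\noindent
The key appearance equivocation $\HH$ is the uncertainty about the key that remains once a message of length $L$ and its cryptogram are both known. In 2006 Borissov and Lee obtained exponentially tight bounds on it for substitution ciphers with a memoryless source and an independent key, uniformly distributed on a nontrivial group of substitutions. Their proof first evaluates the equivocation exactly, by means of cosets and stabilizers. Here we prove the same bounds, with the same constants, without evaluating it: we only compare two keys at a time. With modified constants, the argument also applies to keys of unequal positive probabilities in a group, and to equiprobable keys that do not form a group.
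\end{abstract}

\begin{IEEEkeywords}
key appearance equivocation, known-plaintext attack, substitution ciphers.
\end{IEEEkeywords}

\section{Introduction}

The use of conditional entropy to measure secrecy goes back to Shannon \cite{Sha}, whose approach was developed further by Hellman \cite{Hel}. For the simple substitution cipher, in which every permutation of the alphabet is a key, Blom \cite{Bl} estimated the key equivocation and Sgarro \cite{Sg} studied error probabilities. Dunham \cite{JGD} bounded the key appearance equivocation of this cipher and interpreted it as resistance to a known-plaintext attack.

Borissov and Lee \cite{BL} extended Dunham's bounds to any group of substitutions. They prove that the keys taking a given message to a given cryptogram form a coset of the stabilizer of the message. From this they derive the identity
\begin{equation}\label{exact}
\HH=\mathbb{E}\log|St(\mathbf{M}^L)|,
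\end{equation}
where $St$ denotes the stabilizer, and then they estimate its right-hand side. Theirs is the only earlier proof for general groups known to us. Our description of \cite{JGD} relies on their account.

That proof is already elementary, but the coset lemma, the stabilizers and the identity (\ref{exact}) can all be dropped, since there is no need to know how many keys agree with an observation. For the lower bound it is enough that every key is tied with another one. For the upper bound it is enough that uncertainty requires two candidates. We retain from \cite{BL} the choice of a most probable fixed set and the union bound over maximal keys. The two products of keys that we use also occur there, in the proof of the coset lemma. Bounding entropy from below through the largest posterior probability is a standard device; see Hellman and Raviv \cite{HR} for a bound of this kind.

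Section II contains the definitions, the theorem and its proof. Section III applies the argument in three further ways, two of them in settings where (\ref{exact}) is not available. Section IV concludes the paper.

\section{A Direct Proof of the Lower and Upper Bounds}

We keep the setting of \cite{BL}. The message $\mathbf{M}^L$ consists of $L\geq 1$ independent letters of a finite alphabet $\MM=\{1,\ldots,N\}$, each with distribution $P_{\MM}$. The key $\mathbf{K}$ is independent of the message and uniformly distributed on a subgroup $\KK$ of the symmetric group on $\MM$. A key $\sigma$ enciphers $\mathbf{m}=m_1\ldots m_L$ as
\[
\mathrm{T}_\sigma(\mathbf{m})=\sigma(m_1)\ldots\sigma(m_L),
\]
and the cryptogram is $\mathbf{C}^L=\mathrm{T}_{\mathbf{K}}(\mathbf{M}^L)$. In a product $\sigma\pi$, the key $\pi$ acts first.

\begin{definition}
The fixed set of a key $\pi$ and its probability are
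\[
F(\pi)=\{j:\pi(j)=j\},\qquad P_\pi=\sum_{j\in F(\pi)}P_{\MM}(j).
\]
A nonidentity key is \emph{maximal} if its fixed set is not properly contained in that of another nonidentity key. The maximal keys form the set $\Kmax$.
\end{definition}

We say that $\pi$ \emph{fixes the message} if all $L$ letters lie in $F(\pi)$. As the letters are independent, this event has probability $P_\pi^L$.

\begin{definition}
Let $(\mathbf{m},\mathbf{c})$ be a message--cryptogram pair of positive probability. A key $\sigma$ \emph{fits} the pair if $\mathrm{T}_\sigma(\mathbf{m})=\mathbf{c}$. Write $p(\sigma)$ for the posterior probability of $\sigma$ given the pair, and put
\begin{equation}\label{h}
h=\sum_{\sigma:\,p(\sigma)>0}p(\sigma)\log\frac{1}{p(\sigma)}.
\end{equation}
The \emph{key appearance equivocation} $\HH$ is the expectation of $h$ over the pair.
\end{definition}

Logarithms are to any fixed base greater than $1$. By Bayes' rule, $p$ is proportional to the prior distribution on the keys that fit, and is zero on the others. Like every entropy on $\KK$, the quantity $h$ lies between $0$ and $\log|\KK|$ \cite{Ga}.

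\begin{theorem}[Borissov and Lee \cite{BL}]\label{main}
In the setting above, suppose that $\Kmax$ is nonempty, that is, $|\KK|\geq2$. Put $R=\max\{P_\tau:\tau\in\Kmax\}$. Then
\[
\log(2)\,R^L\leq\HH\leq\log(|\KK|)\,|\Kmax|\,R^L.
\]
\end{theorem}

\begin{IEEEproof}
Choose $\pi\in\Kmax$ with $P_\pi=R$. With probability $R^L$ it fixes the message. In that case every key $\sigma$ enciphers the message exactly as the different key $\sigma\pi$ does, so $p(\sigma)=p(\sigma\pi)$. Hence $p(\sigma)\leq1/2$ for all $\sigma$, and (\ref{h}) gives $h\geq\log 2$. This proves the lower bound.

If $h>0$, two different keys $\sigma$ and $\rho$ fit. Then the nonidentity key $\sigma^{-1}\rho$ fixes the message, and so does a maximal key whose fixed set contains $F(\sigma^{-1}\rho)$. By the union bound, $\Pr\{h>0\}\leq|\Kmax|R^L$. Since $h\leq\log|\KK|$, the upper bound follows.
\end{IEEEproof}

\begin{remark}
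If $|\KK|=2$, the two bounds coincide, so both are attained.
\end{remark}

\section{Applications}

We give three applications of the argument, none of which is needed for Theorem~\ref{main}. In all of them the source is memoryless and independent of the key, and $|\KK|\geq2$.

\smallskip
1. \emph{Counting each fixed set once.} Keys with the same fixed set fix the same messages. Let $\mu$ be the number of different sets $F(\tau)$ with $\tau\in\Kmax$. The union bound then needs only $\mu$ terms, so
\begin{equation}\label{mu}
\HH\leq\log(|\KK|)\,\mu R^L.
\end{equation}
The same saving can be made in the proof in \cite{BL}.

Take, for example, the alternating group with $N\geq3$. Every nonidentity key moves at least three letters, and each triple of letters is the set moved by exactly two keys, both $3$-cycles. Thus $|\Kmax|=2\binom{N}{3}$ and $\mu=\binom{N}{3}$. The value listed for $|\Kmax|$ in \cite[Sec.~III]{BL} is in fact $\mu$, and (\ref{mu}) shows that the bound obtained with that value is still true.

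In the affine group of a field with $N\geq3$ elements, a nonidentity key fixes at most one letter, and each letter is fixed by $N-2$ such keys. Here (\ref{mu}) replaces the factor $N(N-2)$ by $N$.

\smallskip
2. \emph{Keys of unequal probabilities.} Let the key have any strictly positive distribution on the group $\KK$. Denote by $\lambda$ the ratio of the smallest key probability to the largest. Then
\[
\log(1+\lambda)\,R^L\leq\HH\leq H(\mathbf{K})\,\mu R^L.
\]

Indeed, choose $\pi$ as in the proof above. When it fixes the message, $\sigma$ and $\sigma\pi$ either both fit or both fail to fit, so $p(\sigma\pi)\geq\lambda p(\sigma)$. As $p(\sigma)+p(\sigma\pi)\leq1$, we get $p(\sigma)\leq1/(1+\lambda)$ for all $\sigma$, and hence $h\geq\log(1+\lambda)$.

For the upper bound, fix a message $\mathbf{m}$ of positive probability. Conditioning does not increase entropy \cite{Ga}, so the mean of $h$ over the cryptogram is at most $H(\mathbf{K}\vert\mathbf{M}^L=\mathbf{m})=H(\mathbf{K})$. As before, this mean is zero unless a maximal key fixes $\mathbf{m}$, and such messages have total probability at most $\mu R^L$.

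The identity (\ref{exact}) can fail in this setting. For a group of order two, its left-hand side is $H(\mathbf{K})R^L$ and its right-hand side is $\log(2)R^L$.

\smallskip
3. \emph{Key spaces that are not groups.} Let the key be uniformly distributed on an arbitrary set $\KK$ of substitutions. Let $Q$ be the largest probability under $P_{\MM}$ of a set $\{j:\sigma(j)=\rho(j)\}$, where $\sigma$ and $\rho$ are different keys. Then
\[
\frac{2\log 2}{|\KK|}\,Q^L\leq\HH\leq\log(|\KK|)\binom{|\KK|}{2}Q^L.
\]

To see this, choose $\sigma$ and $\rho$ attaining $Q$. With probability $2Q^L/|\KK|$, they agree on the whole message and one of them is the true key. In that case both fit. Since all fitting keys are tied, no posterior probability exceeds $1/2$, and $h\geq\log2$.

For the upper bound, $h>0$ requires some two different keys to agree on the whole message. This has probability at most $\binom{|\KK|}{2}Q^L$, and again $h\leq\log|\KK|$.

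\section{Conclusions}

The Borissov--Lee bounds follow from a comparison of two keys at a time, with no exact formula for the equivocation. For a memoryless source and equiprobable substitution keys, the rate of decay is set by the two keys that are most likely to agree on a letter. The group structure affects the constants: in particular, it ensures that once two keys agree on the message, every key is tied with another.

\end{document}
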